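\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nip}{n_{\mathrm{IP}}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\Lap}{\mathrm{Lap}}

\title{Log-Star Private PAC Learning Beyond VC Dimension 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan showed that a class with VC dimension 1 and Littlestone dimension $d$ can be learned privately from $\tilde O(\log^*d/(\alpha\eps))$ examples. Stemmer and Tsfadia showed that no such bound holds for all classes of VC dimension 2. We extend Yan's theorem to two families of classes with arbitrary VC dimension. Every class of \emph{width} $k$ can be learned from $\tilde O(k\log^*d/(\alpha\eps))$ examples, which is nearly optimal; width 1 is the same as VC dimension 1. Every \emph{modular} class of VC dimension $v$ can be learned properly from $\tilde O(v^{2.5}\log^*d/(\alpha\eps))$ examples. For VC dimension 1 we also give a proper learner whose dependence on the accuracy is $\tilde O(1/\alpha)$, in place of Yan's $\tilde O(1/\alpha^{2.5})$.
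\end{abstract}

\section{Introduction}
A hypothesis learned from personal records should reveal little about any one of them. Private PAC learning, introduced by Kasiviswanathan et al.~\cite{KLNRS}, expresses this requirement through differential privacy.

\begin{definition}[Differential Privacy~\cite{DMNS,DR}]
An algorithm $M$ is $(\eps,\delta)$-differentially private if
$\Pr[M(S)\in O]\le e^\eps\Pr[M(S')\in O]+\delta$
for every event $O$ and all inputs $S,S'$ that differ by replacing one entry.
\end{definition}

An $(\alpha,\beta)$-PAC learner for a class $\C$ receives $n$ independent points from an unknown distribution $\D$, labeled by an unknown $c^*\in\C$. With probability at least $1-\beta$, its output must disagree with $c^*$ on a set of $\D$-measure at most $\alpha$. The learner is \emph{proper} if its output always belongs to $\C$.

Let $d$ be the Littlestone dimension of $\C$. Private learning requires $\Omega(\log^*d)$ examples~\cite{ALMM}. Following~\cite{BLM,GGKM}, Moran and Yan~\cite{MY} proved that a number of examples nearly linear in $d$ always suffices. For classes of VC dimension 1, Yan~\cite{Yan} nearly matched the lower bound, with an improper learner that uses
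\begin{equation}\label{eq:yan}
O\left(\frac{\log^*d\cdot\log^2\frac{\log^*d}{\eps\beta\delta}}{\alpha\eps}\cdot\log\frac1{\alpha\beta}\right)
\end{equation}
examples, and a proper learner that uses $\tilde O(1/(\alpha^{2.5}\eps))$ more. Yan conjectured that the dependence on $d$ is log-star in general. Stemmer and Tsfadia~\cite{ST} refuted this with classes of VC dimension 2 that require $\Omega(d\log d)$ examples. An extension of Yan's theorem must therefore use more than the VC dimension.

\begin{mdframed}
Which structure of VC 1 classes is responsible for the $\log^*d$ bound, and does it give the same bound in higher dimension?
\end{mdframed}

We identify two structural conditions, each of which suffices in every dimension.

\subsection{Our Result}
Identify concepts with subsets of the domain. Call two points \emph{comparable} if a positive label on one of them forces a positive label on the other. A class has \emph{width} at most $k$ if, after flipping the labels on some fixed set of points, no concept contains $k+1$ pairwise incomparable points (Definition~\ref{def:width}). A class has width 1 exactly when it has VC dimension 1. Width also equals VC dimension for every class that is closed under the majority of three concepts.

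\begin{theorem}[Bounded Width]\label{thm:width}
Every class with width $k\ge1$ and Littlestone dimension $d$ has an $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample size
\[
O\left(\frac k\alpha\left(\frac{\log^*d\cdot\log^2\frac{k\log^*d}{\beta\delta}}{\eps}+\log\frac1\alpha\right)\right)
=\tilde O\left(\frac{k\log^*d}{\alpha\eps}\right).
\]
\end{theorem}

For $k=1$ this improves~\eqref{eq:yan}, since the last logarithm no longer multiplies the main term. For general $k$ the bound is optimal in the worst case, up to the hidden logarithms. Indeed, the product of $k$ threshold classes on $N\ge k$ points each has width $k$ and $d=\Theta(k\log N)$. Dharangutte and Sanyal~\cite{DS1} show that it requires $\Omega(k\log^*N/(\alpha\eps))$ examples when the privacy and accuracy parameters are sufficiently small.

The second condition allows unbounded width. An intersection-closed class is \emph{modular} if the concepts contained in any one concept form a modular lattice (Definition~\ref{def:modular}). Examples are the root paths of a tree, the down-sets of a partial order, the subspaces of a vector space, the submodules of a module and the normal subgroups of a group.

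\begin{theorem}[Modular Classes]\label{thm:modular}
Every modular class with VC dimension $v\ge1$ and Littlestone dimension $d$ has a proper $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample size
\[
\tilde O\left(\frac{v^{2.5}\log^*d}{\alpha\eps}\right).
\]
\end{theorem}

So the log-star conjecture is true for modular classes. The dependence on $d$ is nearly optimal by~\cite{ALMM}. We do not know the optimal exponent of $v$.

Our last result shows that proper learning costs almost nothing extra at VC dimension 1. Here $\nip$ is the sample size of a private interior point algorithm on $\{0,\dots,2^{d+1}\}$ (Theorem~\ref{thm:ip}).

\begin{theorem}[Proper Learning at VC Dimension 1]\label{thm:vc1}
Every class with VC dimension 1 and Littlestone dimension $d$ has a proper $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample size
\[
O\left(\frac{\nip(\frac\eps2,\frac\delta2,\frac\beta8)}{\alpha}+\frac{\log\frac1{\alpha\beta\delta}}{\alpha\eps}\right)
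=O\left(\frac{\log^*d\cdot\log^2\frac{\log^*d}{\beta\delta}+\log\frac1\alpha}{\alpha\eps}\right).
\]
\end{theorem}

\subsection{Other Related Works}
\paragraph{Log-Star Bounds in Higher Dimension}
Such bounds are known for boxes~\cite{SS,CLNSS}, for halfspaces on a grid~\cite{NTY,KT}, and for products of thresholds and unions of intervals~\cite{DS1}. These classes come with coordinates or components. A class of bounded width need not: by a construction of Chepoi and Hagen~\cite{CH}, the domain of a majority-closed class of bounded VC dimension cannot always be split into boundedly many parts of VC dimension 1. Dharangutte and Sanyal~\cite{DS2} characterize private sample complexity by a quantity called the stable radius. It is defined by an optimization over algorithms, and their general upper bound on it is linear in $d$.

\paragraph{Intersection-Closed Classes}
Modularity cannot be dropped from Theorem~\ref{thm:modular}. In the main construction of~\cite{ST}, among any three points of a concept some two force the third, and the optimal online learner given there predicts 1 only on forced points. Closing that class under intersections therefore preserves its VC and Littlestone dimensions, and the lower bound still applies.

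\paragraph{Proper Learning of Thresholds}
Bun et al.~\cite{BNSV} showed that properly learning thresholds is equivalent to the interior point problem, up to a factor $\Theta(1/\alpha)$ and constant changes in the parameters. Theorem~\ref{thm:vc1} extends their reduction to all VC 1 classes.

\subsection{Overview of Technique}
\subsubsection{Improper Learning}
Yan's learner uses a partial order due to Ben-David~\cite{BD}. It privately selects one level of this order and releases one point on that level. We sweep through the order from the top in $O(k)$ rounds. Each round selects a level from the next slice of the data, as in~\cite{SS,CLNSS}, and releases points that have many examples above them. The released points form an antichain in the target, so at most $k$ rounds release anything. Dilworth's theorem bounds the number of examples lost in the other rounds.

Composition over the rounds would cost a factor $\sqrt k$. To avoid it, we use tests with three outcomes and retire an example only when a test that counts it has the middle outcome. This accounting follows the between-thresholds and individual-charging techniques of~\cite{BSU,KMS,CL}. We prove the version that we need.

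\subsubsection{Proper Learning}
For a modular class we grow a concept $e$ inside the target. Each block of data determines a canonical chain of concepts, leading from $e$ to the concept generated by $e$ and the block. These chains are nodes of a tree. We privately select a node at or after their first disagreement, using the heavy-path idea of~\cite{KLMNS}. The key step, Lemma~\ref{lem:drop}, shows that \emph{any} such node lowers the dimension of what remains to be learned.

The dimension drops only after a few examples are discarded, and we cannot reveal which ones. The next round therefore draws a subsample \emph{conditioned} on having the lower dimension. Conditioning on a property that is inherited by subsets preserves privacy amplification. This step plays the role of the hidden relabeling in~\cite{BNS,ABMS}; weights averaged over subsamples are also used in~\cite{DS2}. Applying an interior point algorithm to block-wise solutions follows~\cite{NTY}.

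At VC dimension 1 we must extend a path to a concept that contains few negative examples. We use a single random descent of the tree, designed so that one more example at most doubles the probability of any outcome. It replaces the $O(1/\alpha)$ private selections in~\cite{Yan}.

\section{Notations}
The domain $\X$ is countable, $\eps\in(0,1]$, and $\alpha,\beta,\delta\in(0,1/2]$. We assume $d<\infty$ and put $h=2^{d+1}$. Iterated logarithms are taken to be at least 2, so $\log^*h=O(\log^*d)$. The notation $\tilde O$ hides factors polylogarithmic in $k,v,\log^*d,1/\alpha,1/\beta,1/\eps,1/\delta$.

Examples are indexed, so repeated points are counted with multiplicity. A \emph{$p$-subsample} keeps each example independently with probability $p$. In a rooted tree, each node is its own ancestor and descendant. We make no claims about running time.

\section{Preliminary}
\subsection{Learning theory}
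A set $Y$ is \emph{shattered} if each of its subsets equals $c\cap Y$ for some $c\in\C$. The \emph{VC dimension} is the largest size of a shattered set. The \emph{Littlestone dimension} is the largest depth of a complete binary tree, with points at its internal nodes, in which the labeling given by each root-to-leaf path agrees with some concept. For $f\subseteq\X$ let $\C_f=\{c\triangle f:c\in\C\}$. Passing from $\C$ to $\C_f$ preserves both dimensions. Flipping the labels on $f$ converts a learner for either class into a learner for the other.

\begin{theorem}[\cite{BEHW}]\label{thm:vc}
There is a constant $C$ with the following property. Let $\mathcal F$ have VC dimension at most $v$, where $v\ge1$, and draw $n\ge\frac C\alpha(v\log\frac1\alpha+\log\frac1\beta)$ independent points from $\D$. With probability at least $1-\beta$, every $F\in\mathcal F$ with $\D(F)>\alpha$ contains more than $\alpha n/10$ of them.
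\end{theorem}

\begin{lemma}\label{lem:chain}
If $c_1\cap Y\subsetneq\dots\subsetneq c_j\cap Y$ for some $Y\subseteq\X$ and $c_1,\dots,c_j\in\C$, then $j<h$.
\end{lemma}
\begin{proof}
Pick a point in each consecutive difference. Binary search on these points gives $d\ge\lfloor\log_2j\rfloor$.
\end{proof}

\subsection{Differential privacy}
Distributions $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(O)\le e^\eps Q(O)+\delta$ and $Q(O)\le e^\eps P(O)+\delta$ for all $O$. An algorithm is \emph{$(\eps,\delta)$-deletion-private} if, with its parameters held fixed, its output distributions before and after deleting any one example are $(\eps,\delta)$-close. Since $1+e^{1/2}<3$, an $(\eps/2,\delta/3)$-deletion-private algorithm is $(\eps,\delta)$-differentially private.

We use post-processing, basic composition and the Laplace mechanism freely, together with the following facts from~\cite{DR}.

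\begin{fact}[Advanced Composition]\label{fact:comp}
For either notion of privacy, $\eps_0\le1$ and $\delta'>0$, an adaptive composition of $v$ mechanisms with parameters $(\eps_0,\delta_0)$ has parameters $(\eps_0\sqrt{2v\ln(1/\delta')}+2v\eps_0^2,\ v\delta_0+\delta')$.
\end{fact}

\begin{fact}\label{fact:pure}
Two $(\eps,\delta)$-close distributions can each be changed by at most $\delta$ in total variation so that they become $(\eps,0)$-close.
\end{fact}

\begin{theorem}[Interior Point~\cite{CLNSS}]\label{thm:ip}
There is an $(\eps,\delta)$-differentially private algorithm \textsf{IP} that, given at least
\[
\nip(\eps,\delta,\beta)=O\left(\frac{\log^*h}{\eps}\log^2\frac{\log^*h}{\beta\delta}\right)
\]
numbers in $\{0,\dots,h\}$, outputs an integer between their minimum and maximum, inclusive, with probability at least $1-\beta$.
\end{theorem}
By shuffling its input, we regard \textsf{IP} as acting on multisets.

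\section{Structure of the Classes}
\subsection{Classes of Bounded Width}\label{sec:order}
Fix $f\subseteq\X$. Discard the points that belong to no concept of $\C_f$. Our learners ignore examples at these points and label them 0. Identify points that belong to exactly the same concepts.

\begin{definition}[Order and Width]\label{def:width}
Write $x\preceq y$ if every concept of $\C_f$ that contains $y$ also contains $x$. The \emph{width} of $\C$ is the least $k$ such that, for some $f$, every antichain contained in a concept of $\C_f$ has at most $k$ points.
\end{definition}

This is the order used in~\cite{Yan}, reversed so that concepts are down-sets. Every nonempty initial segment of a finite chain is cut out by a concept, so chains have fewer than $h$ points by Lemma~\ref{lem:chain}. The \emph{level} of $x$ is the largest size of a chain with greatest element $x$. Levels lie in $\{1,\dots,h\}$ and increase strictly along $\prec$.

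\begin{lemma}\label{lem:width}
The width of $\C$ is at least its VC dimension. If $\C$ has VC dimension 1, or is closed under the pointwise majority of three concepts, then the two are equal and every $f\in\C$ attains the width.
\end{lemma}
\begin{proof}
A shattered set is an antichain contained in a concept. Now let $f\in\C$, so that $\emptyset\in\C_f$. Two incomparable points of a concept are then shattered. This settles VC dimension 1, as in~\cite{BD}.

If $\C$ is closed under majority, so is $\C_f$. Then $\C_f$ contains $a\cap b=\mathrm{maj}(a,b,\emptyset)$ for any two of its concepts, and it contains $a\cup b=\mathrm{maj}(a,b,c)$ when both lie in a concept $c$. Let $Y\subseteq c$ be a finite antichain. For each $y\in Y$, taking intersections gives a concept $c_y\subseteq c$ with $c_y\cap Y=\{y\}$. The unions of these concepts, together with $\emptyset$, shatter $Y$.
\end{proof}

\begin{example}
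Unions of at most $k$ root-to-leaf paths in a binary tree of depth $s$ have width at most $k$ and $d=O(ks)$. For fixed accuracy and privacy, Theorem~\ref{thm:width} gives $\tilde O(k\log^*s)$ examples. The upper bound recorded for this class in~\cite{DS1} is $O(ks)$.
\end{example}

\subsection{Modular Classes}\label{sec:modular}
Let $\C$ be closed under pairwise intersections and have VC dimension $v$. Call $A\subseteq\X$ \emph{bounded} if some concept contains it. By Lemma~\ref{lem:chain} there is then a least such concept, denoted $\cl A$. Write $a\vee b=\cl{a\cup b}$ and $[a,b]=\{c\in\C:a\subseteq c\subseteq b\}$. A concept $a$ \emph{covers} a concept $u\subsetneq a$ if $[u,a]=\{u,a\}$.

Every bounded $A$ has a subset $B$ with $\cl B=\cl A$ and $|B|\le v$. Indeed, a finite generating subset exists by Lemma~\ref{lem:chain}. A minimal one satisfies $\cl{B'}\cap B=B'$ for all $B'\subseteq B$, so it is shattered. In particular $\C$ is countable.

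\begin{definition}[Modular Class]\label{def:modular}
The class $\C$ is \emph{modular} if $a\vee(b\cap c)=(a\vee b)\cap c$ for all concepts $a,b,c$ such that $a\subseteq c$ and $b\cup c$ is bounded.
\end{definition}

\begin{example}
The subgroups of $(\mathbb Z/2^s\mathbb Z)^v$ form a modular class. Its VC dimension is $v$: the standard basis is shattered, and an irredundant generating set of a subgroup has at most $v$ elements by Burnside's basis theorem. For $v\ge2$ we have $d=\Theta(vs)$. The upper bound is the length of a longest chain of subgroups. For the lower bound, in each pair of coordinates the point $2^{s-j}(1,b)$ lies in the subgroup generated by $(1,a)$ exactly when $a\equiv b\pmod{2^j}$, so the $s$ bits of $a$ can be queried in turn. Theorem~\ref{thm:modular} thus replaces the nearly linear dependence on $s$ given by~\cite{MY} with $\tilde O(\log^*s)$.
\end{example}

\begin{definition}[Dimension of an Interval]
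Concepts $c_1,\dots,c_j\in[a,b]$ are \emph{irredundant in $[a,b]$} if $b\cap\bigcap_{l\ne i}c_l\not\subseteq c_i$ for every $i$. Let $\dim(a,b)$ be the largest such $j$. For $e\in\C$ and $A\subseteq\X$, put $\Phi(e,A)=\dim(e,\cl{e\cup A})$ if $e\cup A$ is bounded, and $\Phi(e,A)=\infty$ otherwise.
\end{definition}

Choose one point witnessing each of the $j$ non-inclusions. These points are shattered by $b$ and the intersections of the $c_i$, so $\dim(a,b)\le v$. Enlarging an interval cannot lower its dimension, so $\Phi(e,A)$ is nondecreasing in $A$. Finally, $\Phi(e,A)=0$ exactly when $A\subseteq e$.

\begin{lemma}[Dimension Drop]\label{lem:drop}
Let $e\subseteq u\subseteq P\subseteq Q$ be concepts of a modular class. Suppose that $a\subseteq Q$ covers $u$ and that $a\not\subseteq P$. Then $\Phi(e',P)\le\dim(e,Q)-1$ for every $e'\in[u,Q]$.
\end{lemma}
\begin{proof}
Let $c_1,\dots,c_j$ be irredundant in $[e',e'\vee P]$. By modularity, every $c$ in this interval equals $e'\vee(P\cap c)$. So the map $c\mapsto c\cap P$ is injective on the interval. It preserves intersections and sends the top to $P$. Hence the concepts $b_i=c_i\cap P$ are irredundant in $[u,P]$.

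Since $a$ covers $u$ and $a\not\subseteq P$, we have $a\cap P=u$. By modularity again,
\[
(b_i\vee a)\cap P=b_i\vee(a\cap P)=b_i.
\]
We claim that $b_1\vee a,\dots,b_j\vee a,P$ are irredundant in $[e,Q]$. If we omit $P$, the intersection of the rest with $Q$ contains $a$, so it is not contained in $P$. If we omit $b_i\vee a$, the intersection of the rest is $P\cap\bigcap_{l\ne i}b_l$. Were this contained in $b_i\vee a$, it would be contained in $b_i$, contrary to irredundancy. Thus $j+1\le\dim(e,Q)$.
\end{proof}

\section{Improper Learner}
Let $\C$ have width $k$, and replace it by a class $\C_f$ attaining the width. Set
\[
\gamma=\frac{\beta\delta}{100k^2},\quad
\eps_0=\frac{\eps}{800\ln(2/\gamma)},\quad
\theta=\frac{2\ln(1/\gamma)}{\eps_0},\quad
m=\left\lceil\max\{2\theta,\ \nip(\eps/8,\gamma,\gamma)\}\right\rceil,\quad
R=3k+1.
\]

\begin{mdframed}
\textbf{Algorithm 1: \textsf{Sweep}}

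Start with $G=\emptyset$. A point is \emph{free} if it is incomparable with every point of $G$. Each positive example starts both \emph{queued} and \emph{active}; these two statuses are maintained separately. Repeat $R$ times:
\begin{enumerate}
\item Remove the examples that are not free from the queue. Sort the queue by decreasing level, breaking ties by index, and pad the list of levels with 1's.
\item Run \textsf{IP} with parameters $(\eps/8,\gamma,\gamma)$ on the levels in positions $m+1,\dots,2m$, and call the result $\ell$. Remove from the queue all examples of level at least $\ell$. We say that they are \emph{passed} in this round.
\item Let $K$ be the set of minimal elements among the free points of level at least $\ell$.
\item Test each $g\in K$, in a fixed order, as follows. Let $a$ be the number of active examples $x\succeq g$. If $a=0$, the outcome is \textsf{low}. Otherwise draw $\hat a=a+\Lap(1/\eps_0)$.
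\begin{itemize}
\item If $\hat a<\theta$, the outcome is \textsf{low}.
\item If $\theta\le\hat a\le\theta+1/\eps_0$, the outcome is \textsf{mid}. Add $g$ to $G$ and deactivate all examples $x\succeq g$.
\item If $\hat a>\theta+1/\eps_0$, the outcome is \textsf{high}. Add $g$ to $G$.
\end{itemize}
\end{enumerate}
Output $H=\{x:x\preceq g\text{ for some }g\in G\}$.
\end{mdframed}

The set $K$ is an antichain, and the points below any one example lie in a common concept. So each example is counted in at most $k$ tests per round, and only finitely many tests draw noise.

\subsection{Privacy}
\begin{lemma}\label{lem:test}
Let $P,Q$ be the outcome distributions of a test with counts $a$ and $a+1$, in either order, where $a\ge1$. Put $\rho(o)=P(o)/Q(o)$ and $t=1/(200\eps_0)$. Then
\[
P(\textsf{low})\rho(\textsf{low})^t+P(\textsf{high})\rho(\textsf{high})^t+\tfrac12P(\textsf{mid})\rho(\textsf{mid})^t\le1.
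\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $\hat a$ under $P$, and let $q=P(\textsf{mid})$. The function $\ln\varphi$ is $\eps_0$-Lipschitz. Hence $\rho\le e^{\eps_0}\le2$. Also, within distance 1 of the interval $[\theta,\theta+1/\eps_0]$ we have $\varphi\le e^{1+\eps_0}\eps_0q\le8\eps_0q$.

Let $o\in\{\textsf{low},\textsf{high}\}$. Then $|P(o)-Q(o)|$ is the integral of $\varphi$ over a unit interval with an endpoint at $\theta$ or $\theta+1/\eps_0$, so it is at most $8\eps_0q$. If $\rho(o)\ge1$, then
\[
P(o)(\rho(o)^t-1)\le2tP(o)\ln\rho(o)\le2t\rho(o)(P(o)-Q(o))\le32t\eps_0q=0.16q.
\]
If $\rho(o)<1$, the left side is negative. The sum in the lemma is therefore at most $1-q+0.32q+\frac12e^{1/200}q\le1$.
\end{proof}

\begin{lemma}\label{lem:sweep-private}
\textsf{Sweep} is $(\eps,\delta)$-differentially private.
\end{lemma}
\begin{proof}
Let $S'$ be obtained from an arbitrary sample $S$ by deleting an example $x$. We may assume that $x$ is positive. The \emph{transcript} consists of the levels $\ell$ and the test outcomes, and it determines $H$. The statuses of an example are determined by that example and the transcript so far. So, given the same partial transcript, the runs on $S$ and $S'$ differ only in the presence of $x$.

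Call an invocation of \textsf{IP} \emph{sensitive} if $x$ is among the first $2m$ examples of the queue determined by $S$ and the partial transcript. In a sensitive invocation the two input multisets differ in at most one entry. In any other invocation they are equal. If a sensitive invocation succeeds, in either run, then $\ell$ is at most the level in position $m+1$ for $S$. Then $x$ leaves the queue or advances by at least $m$ positions. Since $x$ never moves backward, a third sensitive invocation occurs with probability at most $2\gamma$ in either run.

Modify the two runs as follows.
\begin{enumerate}
\item In the first two sensitive invocations, use Fact~\ref{fact:pure} to make the output distributions $(\eps/8,0)$-close.
\item Abort at a third sensitive invocation.
\item If $x$ is the only example counted in a test, force the outcome \textsf{low}.
\end{enumerate}
There are at most $kR$ tests of the last kind. Each had an outcome other than \textsf{low} with probability at most $e^{-\eps_0(\theta-1)}\le\gamma$. So each transcript distribution changes by at most $\eta=(4+kR)\gamma\le8k^2\gamma$ in total variation.

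Draw a transcript from either modified run, and consider its log-likelihood ratio against the other. The invocations of \textsf{IP} contribute at most $\eps/4$. Let $L$ be the contribution of the tests. Only tests that count $x$ together with another example contribute to $L$. At most one of them has outcome \textsf{mid}, because that outcome deactivates $x$. By Lemma~\ref{lem:test}, the running value of $e^{tL}$, halved once that outcome has occurred, is a supermartingale. Hence $\mathbb E[e^{tL}]\le2$, and
\[
\Pr[L>\eps/4]\le2e^{-t\eps/4}=\gamma.
\]
The modified runs are thus $(\eps/2,\gamma)$-close, and the original runs are $(\eps/2,\gamma+3\eta)$-close. Since $\gamma+3\eta\le25k^2\gamma\le\delta/3$, the algorithm is $(\eps/2,\delta/3)$-deletion-private.
\end{proof}

\subsection{Accuracy}
\begin{lemma}\label{lem:sweep-accurate}
If the sample is labeled by $c^*\in\C$, then $H\subseteq c^*$. With probability at least $1-\beta/2$, at most $4km$ positive examples lie outside $H$.
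\end{lemma}
\begin{proof}
Every point with a nonzero count lies below a positive example, and hence in $c^*$. Each round adds an antichain of free points to $G$. So $G$ is an antichain in $c^*$, which gives $|G|\le k$ and $H\subseteq c^*$. Also, at most $k$ tests per round draw noise. With probability at least $1-(R+kR)\gamma\ge1-\beta/2$, every invocation of \textsf{IP} succeeds and every noise value has magnitude at most $\theta/2$. Assume this event.

Since $1/\eps_0\le\theta/2$, a \textsf{mid} outcome deactivates at most $2\theta\le m$ examples. So at most $km$ examples are ever deactivated. A \textsf{low} outcome has count less than $m$.

Call a positive example $x$ \emph{light} if at some time fewer than $m$ active examples $y$ satisfy $y\succeq x$. A chain contains fewer than $m$ light examples that are never deactivated, as we see by considering the lowest of them. By Dilworth's theorem, the positive examples are covered by $k$ chains. Including the deactivated examples, there are therefore at most $2km$ light examples.

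Call a round \emph{quiet} if it adds nothing to $G$. All but at most $k$ rounds are quiet. An example passed in a quiet round lies above a point of $K$ whose outcome is \textsf{low}, so it is light. Every round passes at least $m$ examples or leaves the queue empty. At most $2k$ quiet rounds can pass $m$ examples each, so the queue is empty after $R=3k+1$ rounds.

It remains to consider how each example left the queue. Suppose $x$ was removed in Step 1. Then it is comparable with a point $g$ added in the preceding round. It was not passed in that round, so its level is smaller than that of $g$. Thus $x\prec g$ and $x\in H$.

Suppose $x$ was passed. If the round was quiet, $x$ is light. If the level of $x$ was exactly $\ell$, then $x\in K$, so $x$ was added to $G$ or is light. Finally, each round that is not quiet passes at most $2m$ examples of level greater than $\ell$. In total, at most $2km+2km$ positive examples lie outside $H$.
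\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Privacy is Lemma~\ref{lem:sweep-private}. The error set is $c^*\setminus H$, where $H$ is a down-set of $c^*$. The family of all such sets shatters only antichains of $c^*$, so its VC dimension is at most $k$. Apply Lemma~\ref{lem:sweep-accurate} and Theorem~\ref{thm:vc} with
$n\ge\frac{40km}\alpha+\frac C\alpha(k\log\frac1\alpha+\log\frac2\beta)$.
The bound follows from $m=O\big(\frac{\log^*d}{\eps}\log^2\frac{k\log^*d}{\beta\delta}\big)$.
\end{proof}

\section{Proper Learners}
\subsection{Interior Points in a Tree}
Both proper learners use the following subroutine.

\begin{lemma}\label{lem:tree}
Fix a countable rooted tree of height at most $h$. Let $q=\nip(\eps/2,\delta/2,\beta/2)$ and $m\ge\max\{4q,\ 8+\frac{16}\eps\ln\frac1{\beta\delta}\}$. There is an $(\eps,\delta)$-differentially private algorithm \textsf{TreePoint} that takes a multiset of $m$ nodes and outputs an ancestor of one of them. With probability at least $1-\beta$, the output is a descendant of their deepest common ancestor.
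\end{lemma}
\begin{proof}
The \emph{weight} of a node is the number of inputs that descend from it. For $j=1,\dots,q$, let $y_j$ be the largest depth of a node of weight at least $m-j+1$. Compute $\ell=\textsf{IP}(y_1,\dots,y_q)$ with parameters $(\eps/2,\delta/2,\beta/2)$. Let $W$ be the largest weight at depth $\ell$, and let $u$ be the first node attaining it. If no input has depth at least $\ell$, let $W=0$ and let $u$ be the root. Output $u$ if $W+\Lap(2/\eps)>5m/8$, and output the root otherwise.

\emph{Privacy.} Consider two inputs that share $m-1$ nodes. The nodes from which more than $m/2$ of the shared inputs descend form a path $\Pi$ from the root. For either input, every node of weight at least $m-q+1$ lies on $\Pi$. Let $y(z)$ be the depth of the deepest ancestor of $z$ on $\Pi$. Then, for either input, $y_j$ is the $j$th smallest of the $m$ values $y(z)$. So the two multisets $\{y_1,\dots,y_q\}$ differ in at most one entry, and $\ell$ is $(\eps/2,\delta/2)$-differentially private.

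Now fix $\ell$. If both inputs have the same $u$, the last step is $(\eps/2,0)$-private, since $W$ has sensitivity 1. Otherwise $W\le m/2+1$ for both, and both runs output the root except with probability $\frac12e^{-\eps(m/8-1)/2}\le\delta/2$. Basic composition gives the claim.

\emph{Accuracy.} With probability at least $1-\beta/2$ we have $y_1\le\ell\le y_q$. Then $W\ge3m/4$, so $u$ is output except with probability $\frac12e^{-\eps m/16}\le\beta/2$. The deepest common ancestor has depth $y_1\le\ell$, and $u$ is an ancestor of an input. So $u$ descends from the deepest common ancestor.
\end{proof}

\subsection{The Learner for Modular Classes}
\subsubsection{The Algorithm}
Fix an enumeration of $\C$. For $e\in\C$, let $\mathcal T_e$ be the tree of sequences $(c_0,\dots,c_j)$ in which $c_0=e$ and each concept covers the preceding one. The ancestors of a sequence are its prefixes. By Lemma~\ref{lem:chain}, the height is at most $h$. For a concept $P\supseteq e$, the \emph{greedy chain} to $P$ starts at $e$ and repeatedly moves to the first cover of the current concept that is contained in $P$, until it reaches $P$. It is a node of $\mathcal T_e$.

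Set $\gamma=\beta\delta/(20v)$ and $p=\eps/(50\sqrt{v\ln(10/\delta)})$. Let $m=\tilde O(\log^*d)$ be the input size of \textsf{TreePoint} for parameters $(1,\gamma,\gamma)$.

\begin{mdframed}
\textbf{Algorithm 2: \textsf{ModularLearner}}

Start with $e=\cl\emptyset$. For $w=v,v-1,\dots,1$:
\begin{enumerate}
\item Draw a $p$-subsample $T$ of the positive examples, conditioned on $\Phi(e,T)\le w$.
\item Put each example of $T$ independently and uniformly into one of the blocks $T_1,\dots,T_m$. Let $P_b=\cl{e\cup T_b}$.
\item Run \textsf{TreePoint} in $\mathcal T_e$, with parameters $(1,\gamma,\gamma)$, on the greedy chains to $P_1,\dots,P_m$. Replace $e$ by the last concept of the returned sequence.
\end{enumerate}
Output $e$.
\end{mdframed}

The empty subsample always satisfies the condition in Step 1, and the condition implies that $e\cup T$ is bounded. So the algorithm is defined and proper on every input.

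\subsubsection{Privacy}
\begin{lemma}\label{lem:mod-private}
\textsf{ModularLearner} is $(\eps,\delta)$-differentially private.
\end{lemma}
\begin{proof}
Fix $e$ and $w$. Let $S'$ be obtained from $S$ by deleting a positive example $x$. Let $\mu$ and $\mu'$ be the respective distributions of $T$, and let $\pi=\mu(x\in T)$. The condition in Step 1 depends only on the subsample and is inherited by subsets. So for every $A\subseteq S'$,
\[
\mu(A)=(1-\pi)\mu'(A),\qquad\mu(A\cup\{x\})\le\frac p{1-p}\,\mu(A).
\]
Summing the inequality over $A$ gives $\pi\le p$.

Let $M_T(O)$ be the probability that Steps 2 and 3 produce a result in $O$ from $T$. Adding $x$ changes only one block. Hence $M_{A\cup\{x\}}(O)\le3M_A(O)+\gamma$ whenever $\mu(A\cup\{x\})>0$. If $r$ and $r'$ are the probabilities of $O$ for the whole round on $S$ and $S'$, then
\[
(1-p)r'\le r\le r'+2p(3r'+\gamma).
\]
Each round is therefore $(6p,\gamma)$-deletion-private. By Fact~\ref{fact:comp} with $\delta'=\delta/10$, the algorithm is $(\eps/2,\delta/3)$-deletion-private.
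\end{proof}

\subsubsection{Accuracy}
Fix $n$ examples labeled by $c^*\in\C$. Each new value of $e$ is contained in some $P_b$, so $e\subseteq c^*$ throughout. A concept \emph{misses} the positive examples that lie outside it.

\begin{lemma}\label{lem:progress}
If \textsf{TreePoint} succeeds in round $w$ and the new concept is $e'$, then $\Phi(e',P_b)\le w-1$ for some $b$.
\end{lemma}
\begin{proof}
If all the greedy chains are equal, then $e'=P_1$ and $\Phi(e',P_1)=0$. Otherwise let $u$ be the last concept of their longest common prefix. Among the concepts that immediately follow $u$ in these chains, let $a$ be the first in the enumeration. Some chain, say the one to $P_b$, does not continue with $a$. It either ends at $u$ or continues with a later cover of $u$. In both cases $a\not\subseteq P_b$, by the greedy rule.

Put $Q=\cl{e\cup T}$. Then $Q$ contains $a$, $P_b$ and $e'$, and $\dim(e,Q)\le w$ by Step 1. Since \textsf{TreePoint} succeeded, $u\subseteq e'$. Now apply Lemma~\ref{lem:drop}.
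\end{proof}

Define
\[
N=(n+1)^v,\qquad t=\left\lceil m\ln\frac{mN}\gamma\right\rceil,\qquad\Delta=t+\frac{t\ln n+\ln(N/\gamma)}p.
\]

\begin{lemma}\label{lem:coverage}
Suppose that at the start of round $w$ some concept $F$ satisfies $\Phi(e,F)\le w$ and misses at most $\kappa$ examples. With probability at least $1-2\gamma$, every $P_b$ misses at most $\kappa+\Delta$ examples.
\end{lemma}
\begin{proof}
Let $\mathcal P$ consist of the concepts $\cl{e\cup A}$, where $A$ ranges over sets of positive examples. By Section~\ref{sec:modular} we may take $|A|\le v$, so $|\mathcal P|\le N$.

Fix $T$. If $P\in\mathcal P$ misses more than $t$ examples of $T$, then it contains a given block with probability at most $(1-1/m)^t\le\gamma/(mN)$. So, except with probability $\gamma$, every $P_b$ misses at most $t$ examples of $T$.

Next, fix $P\in\mathcal P$ that misses $j>\kappa+\Delta$ examples of the whole sample. An unconditioned $p$-subsample keeps at most $t$ of them with probability at most $\binom jt(1-p)^{j-t}\le n^t(1-p)^{j-t}$. The condition in Step 1 holds whenever $T\subseteq F$, so it has probability at least $(1-p)^\kappa$. Under the conditioned distribution, $P$ therefore misses at most $t$ examples of $T$ with probability at most
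\[
n^t(1-p)^{\Delta-t}\le\gamma/N.
\]
A union bound over $\mathcal P$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modular}]
Privacy is Lemma~\ref{lem:mod-private}. For accuracy we maintain an invariant: when $w$ rounds remain, some concept $F$ satisfies $\Phi(e,F)\le w$ and misses at most $(v-w)\Delta$ examples. Initially we take $F=c^*$. By Lemmas~\ref{lem:tree}, \ref{lem:progress} and~\ref{lem:coverage}, each round preserves the invariant except with probability $3\gamma$. At the end $\Phi(e,F)=0$, that is, $F\subseteq e$. So with probability at least $1-\beta/2$, the number of examples missed by $e$ is at most
\[
v\Delta=O\left(\frac{v^{2.5}\,m\sqrt{\log(1/\delta)}}{\eps}\,\log^2\frac{nm}\gamma\right).
\]
For a suitable $n=\tilde O(v^{2.5}\log^*d/(\alpha\eps))$, this is at most $\alpha n/10$. The error set is $c^*\setminus e$. Apply Theorem~\ref{thm:vc}, with confidence parameter $\beta/2$, to the family $\{c^*\setminus c:c\in\C\}$, whose VC dimension is at most $v$.
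\end{proof}

\subsection{The Learner for VC Dimension 1}
\subsubsection{The Algorithm}
Replace $\C$ by $\C_f$ for some $f\in\C$, and use the order of Section~\ref{sec:order}. By Lemma~\ref{lem:width}, every concept is a chain. The points, together with an added root, therefore form a tree $\mathcal T$ of height at most $h$, in which the ancestors of $x$ are the root and the points $y\preceq x$. Each concept is the set of points on a path from the root. Such a path need not be a concept.

Let $H$ be a path from the root, and let $\C_H=\{c\in\C:H\subseteq c\}$. This class is nonempty, because every point belongs to a concept. For each $c\in\C_H$, attach a new leaf representing $c$ to the last node of its path. Enumerate the children of each node.

For a finite set $A$ of points, call a node \emph{alive} if it is an ancestor of a new leaf whose concept is disjoint from $A$. If the root is alive, descend from it at random as follows. Move to the $i$th alive child with probability $2^{-i}$, except that the last alive child, if there is one, receives twice this probability. Let $W_A(c)$ be the probability of reaching the leaf of $c$. If the root is not alive, put $W_A\equiv0$.

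\begin{mdframed}
\textbf{Algorithm 3: \textsf{ProperPathLearner}}

Split the sample into halves $S_1,S_2$. Let $p=\eps/6$, and let $m$ be the input size of \textsf{TreePoint} for parameters $(\eps,\delta,\beta/4)$.
\begin{enumerate}
\item Take the $m$ deepest positive examples of $S_1$, breaking ties by index and padding with the root. Run \textsf{TreePoint} on them in $\mathcal T$. Let $H$ be the path to the returned node.
\item Output $c\in\C_H$ with probability proportional to $Q_{S_2}(c)=\mathbb E[W_A(c)]$, where $A$ is the set of negative points in a $p$-subsample of $S_2$.
\end{enumerate}
\end{mdframed}
The total weight in Step 2 is positive, since $A=\emptyset$ has positive probability.

\subsubsection{Privacy}
\begin{lemma}\label{lem:double}
For all $A$, $x$ and $c$, we have $W_{A\cup\{x\}}(c)\le2W_A(c)$.
\end{lemma}
\begin{proof}
We may assume that $c$ is disjoint from $A\cup\{x\}$. A node that dies when $x$ is added is an ancestor or a descendant of $x$. If its parent stays alive, it must be the first dead node on the path from the root to $x$. So at most one node on the path to $c$ loses an alive child, and it loses only one. Removing one child from the list at most doubles the probability of each remaining child.
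\end{proof}

\begin{lemma}\label{lem:path-private}
\textsf{ProperPathLearner} is $(\eps,\delta)$-differentially private.
\end{lemma}
\begin{proof}
Replacing an example of $S_1$ changes at most one of the $m$ nodes in Step 1, so Lemma~\ref{lem:tree} applies. Now fix $H$, and let $S_2'$ be obtained from $S_2$ by deleting one example. By Lemma~\ref{lem:double},
\[
(1-p)Q_{S_2'}(c)\le Q_{S_2}(c)\le(1+p)Q_{S_2'}(c)\qquad\text{for all }c.
\]
After normalization, the two probabilities of $c$ differ by a factor of at most $\frac{1+p}{1-p}\le e^{\eps/2}$. So Step 2 is $(\eps,0)$-differentially private. The two steps use disjoint examples, which gives the claim.
\end{proof}

\subsubsection{Accuracy}
\begin{proof}[Proof of Theorem~\ref{thm:vc1}]
The learner is proper by construction and private by Lemma~\ref{lem:path-private}. Let $n$ be a sufficiently large constant multiple of $\frac m\alpha+\frac1{\alpha\eps}\log\frac1{\alpha\beta}$. This is within the stated bound.

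All inputs of \textsf{TreePoint} lie on the path of $c^*$, so $H\subseteq c^*$. Their deepest common ancestor is the shallowest of them. Hence, except with probability $\beta/4$, the path $H$ misses at most $m$ positive examples of $S_1$. The possible sets $c^*\setminus H$ are nested. By Theorem~\ref{thm:vc}, $\D(c^*\setminus H)\le\alpha/2$ except with a further probability $\beta/4$.

The concept $c^*\in\C_H$ avoids all negative examples, so every $W_A$ in Step 2 is a probability distribution. Step 2 is then the same as drawing the subsample and drawing $c$ from $W_A$. By a Chernoff bound, the subsample has at least $pn/4$ examples except with probability $\beta/4$. Given its size, it consists of independent draws from $\D$, and none of them lies in $c\setminus c^*$. The family $\{c\setminus c^*:c\in\C\}$ has VC dimension at most 1. By Theorem~\ref{thm:vc}, $\D(c\setminus c^*)\le\alpha/2$ except with probability $\beta/4$.

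Since $H\subseteq c$, the error of $c$ is at most $\D(c^*\setminus H)+\D(c\setminus c^*)\le\alpha$, with probability at least $1-\beta$.
\end{proof}

\end{document}
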